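# Universality and Hardness of Sublinear Inequalities for Mixed Integer Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The $\mathcal K$-sublinear inequalities of a disjunctive conic set form a convex relaxation of its $\mathcal K$-minimal inequalities. Kılınç-Karzan and Steffy showed that they suffice for the closed convex hull when $\mathcal K$ is the nonnegative orthant or the second-order cone. In both cases they also have a simple description. We show that such descriptions break down for intersections of standard cones, already for the disjunction that one variable equals $1$ or $-1$. Every compact convex semialgebraic set is a projection of a section of the cone of $\mathcal K$-sublinear inequalities, for some $\mathcal K$ defined by second-order cone constraints and one linear inequality. For such cones, recognizing $\mathcal K$-sublinearity is $\exists\mathbb R$-hard, and for one of them, in $\mathbb R^{20}$, the $\mathcal K$-sublinear inequalities have no semidefinite formulation of any size. The linear inequality is essential, since without it every valid inequality is $\mathcal K$-sublinear. For polyhedral cones and finitely many right hand sides, recognition takes polynomial time if $\mathcal K$ is given by inequalities or by generators. It is NP-complete if $\mathcal K$ is given by a linear extended formulation, although $\mathcal K$-minimality can then be tested in polynomial time.

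**Keywords** Sublinear inequalities · Minimal inequalities · Extended formulations · Mixed integer conic programming

## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$ be a *regular* cone, that is, a closed convex cone with nonempty interior that contains no line. A linear map $A:\mathbb R^n\to\mathbb R^m$ and a set $\mathcal B\subseteq\mathbb R^m$ define the *disjunctive conic set*

$$\mathcal S(A,\mathcal K,\mathcal B):=\{v\in\mathcal K:\ Av\in\mathcal B\},$$

which we always assume to be nonempty. Linear inequalities valid for these sets supply cutting planes for Mixed Integer Conic Programs (MICPs). In this paper, we study how hard it is to describe one class of such inequalities, the $\mathcal K$-sublinear ones.

Johnson [8] studied minimal and subadditive inequalities for $\mathcal K=\mathbb R^n_+$ and finite $\mathcal B$. Kılınç-Karzan [10] extended both notions to regular cones, under the names $\mathcal K$-minimal and $\mathcal K$-sublinear. Minimality underlies, for instance, the analysis of two-term disjunctions on the second-order cone $\mathcal L^n$ in [12]. Sublinearity is a necessary condition for minimality, and it was proposed as the more manageable of the two notions. It defines a convex cone, and apart from validity it does not involve $\mathcal B$. Both notions depend on which constraints are placed in $\mathcal K$, and [10, 11] recommend taking $\mathcal K$ as small as possible. This leads naturally to intersections of standard cones.

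Kılınç-Karzan and Steffy [11] proved that $\mathcal K$-sublinear inequalities and the constraint $v\in\mathcal K$ always describe the closed convex hull when $\mathcal K$ is $\mathbb R^n_+$ or $\mathcal L^n$. In both cases the class is explicit. For $\mathbb R^n_+$, each coefficient must be the value of a support function at the corresponding column of $A$ [11, Theorem 1], which can be checked by $n$ linear programs. For $\mathcal L^n$ with $n\ge3$, every valid inequality is sublinear [11, Corollary 3]. On the negative side, [10] shows that generating coefficients one variable at a time already fails for $\mathcal L^n$. This leaves room for other tractable descriptions. We are not aware of an earlier lower bound on the cost of recognizing or describing $\mathcal K$-sublinear inequalities for general cones.

Our aim is to determine how far the descriptions in [11] extend. They do extend in two directions. If $\mathcal K$ is defined by second-order cone constraints alone, every valid inequality is $\mathcal K$-sublinear. If $\mathcal K$ is given by a list of linear inequalities or of generators and $\mathcal B$ is finite, $\mathcal K$-sublinearity can be tested in polynomial time.

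Our main results show that these cases cannot be combined. All of them use a single row $A$ and $\mathcal B=\{-1,1\}$.

- For cones defined by one $\ell_1$-norm constraint and linear inequalities, recognition is NP-complete, and linear formulations can require exponential size. Yet $\mathcal K$-minimality can be tested in polynomial time, so the relaxation is harder than the notion it relaxes unless $\mathrm P=\mathrm{NP}$.
- For cones defined by one second-order cone constraint and linear inequalities, recognition is NP-hard, and semidefinite formulations can require superpolynomial size.
- For cones defined by second-order cone constraints and one linear inequality, every compact convex semialgebraic set arises as a projection of a section of the cone of $\mathcal K$-sublinear inequalities. Recognition is $\exists\mathbb R$-hard, and a semidefinite formulation need not exist.

On all of these instances, the cone of *all* valid inequalities has a small linear or second-order cone formulation. Moreover, the bounds on formulations cannot be avoided by strengthening the definition. They hold for every closed convex cone of $\mathcal K$-sublinear inequalities that suffices for the closed convex hull.

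We use several known ideas. The map $v\mapsto v+\langle\alpha,v\rangle u$ and its adjoint come from [10] and [11, Proposition 1]. Deleting a vertex of a polytope by passing to the facets that miss it is used by Angulo et al. [1]. Our polyhedral construction is related to the hardness of polyhedral containment [6]. Writing a quadratic system as convex constraints and one reverse convex constraint is standard in global optimization [20]. The existence of convex semialgebraic sets without a semidefinite formulation is due to Scheiderer [18], and we use the example of Bodirsky et al. [4].

Section 2 fixes notation and states the results that we cite. Section 3 relates $\mathcal K$-sublinearity to the facets of a general cone $\mathcal K$. Section 4 treats polyhedral cones, and Section 5 treats intersections of second-order cones.

## 2 Notation and Preliminaries

We write $\mathcal K^*$ for the dual cone of $\mathcal K$, $A^*$ for the adjoint of $A$, and $\|\cdot\|$ for the Euclidean norm. The set $\operatorname{Ext}(\mathcal K)$ consists of the nonzero vectors on the extreme rays of $\mathcal K$. A *facet* of $\mathcal K$ is a face of dimension $n-1$. A *second-order cone constraint* has the form $Mv\in\mathcal L^j$, where $j\ge3$ and $M:\mathbb R^n\to\mathbb R^j$ is linear and surjective. Thus a linear inequality does not count as one. We abbreviate $\mathcal S(A,\mathcal K,\mathcal B)$ to $\mathcal S$.

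### 2.1 Minimal and Sublinear Inequalities

The pair $(\mu;\mu_0)$ stands for the inequality $\langle\mu,v\rangle\ge\mu_0$. It is *valid* if it holds on $\mathcal S$. The next two definitions are from [10].

**Definition 1** A valid inequality $(\mu;\mu_0)$ with $\mu\neq0$ is *$\mathcal K$-minimal* if there is no $\delta\in\mathcal K^*\setminus\{0\}$ for which $(\mu-\delta;\mu_0)$ is valid.

**Definition 2** A valid inequality $(\mu;\mu_0)$ is *$\mathcal K$-sublinear* if the following holds for every $\alpha\in\operatorname{Ext}(\mathcal K^*)$:

$$(\mathbf{A.1}(\alpha))\qquad \langle\mu,u\rangle\ge0\ \text{ whenever } Au=0 \text{ and } v+\langle\alpha,v\rangle u\in\mathcal K \text{ for all } v\in\mathcal K.$$

In [10, 11], $v$ ranges over $\operatorname{Ext}(\mathcal K)$, which is equivalent by linearity. Let $C$ and $C_s$ be the sets of valid and of $\mathcal K$-sublinear inequalities. We keep the trivial inequalities with $\mu=0$ in both, so that both are closed convex cones.

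A set $\mathcal C\subseteq C$ is *sufficient* if its members and the constraint $v\in\mathcal K$ describe $\overline{\operatorname{conv}}(\mathcal S)$. Our bounds on formulations apply to the following classes.

**Definition 3** A set $\mathcal C$ of inequalities is *admissible* if $\mathcal C=C_s$, or if $\mathcal C$ is a sufficient closed convex cone contained in $C_s$.

*Remark 1* In our constructions, $Av=\langle a,v\rangle$ with $a\ne0$, $\mathcal B=\{-1,1\}$, and $\operatorname{Ker}(A)$ meets $\operatorname{int}(\mathcal K)$. Both terms of the disjunction are then strictly feasible. Hence $C_s$ is itself sufficient (see [10] and [11, Section 2.1]). Also, by conic duality [2, 14], $(\mu;\mu_0)$ is valid if and only if

$$\mu-\lambda^+a\in\mathcal K^*\quad\text{and}\quad\mu+\lambda^-a\in\mathcal K^*\qquad\text{for some }\lambda^+,\lambda^-\ge\mu_0 .$$

Our cones are defined by strictly feasible systems, so $\mathcal K^*$ is the sum of the duals of the defining cones. Therefore $C$ has a polynomial size formulation, which is linear in Section 4 and second-order conic in Section 5. ◊

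### 2.2 Formulations and Hard Problems

A *linear formulation* of a set represents it as an affine image of a polyhedron, and its size is the number of inequalities. A *semidefinite formulation* uses the solution set of a linear matrix inequality instead, and its size is the order of the matrix. Taking affine sections or affine images does not increase either size.

Algorithmic statements concern rational data. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals, and it contains NP. We rely on the following known results.

**Theorem 1**

(a) *Let $\mathrm{CUT}_h:=\operatorname{conv}\{(\sigma_i\sigma_j)_{i<j}:\sigma\in\{-1,1\}^h\}$. Its linear formulations have size $2^{\Omega(h)}$ [5, 9], and its semidefinite formulations have size $2^{\Omega(h^{2/13})}$ [13]. Deciding membership in it is NP-complete (see [16] for the affinely equivalent correlation polytope).*

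(b) *The cone of copositive $5\times5$ matrices has no semidefinite formulation [4]. If a set has a semidefinite formulation, then so does its dual cone [15].*

(c) *Given subsets of $\{1,\dots,d\}$ of size two or three, it is NP-complete to decide whether some $\sigma\in\{-1,1\}^d$ is nonconstant on each of them [7, Problem SP4].*

(d) *It is $\exists\mathbb R$-complete to decide whether given polynomials of degree at most two have a common zero in the closed unit ball [17].*

## 3 Relation between $\mathcal K$-sublinear Inequalities and the Facets of $\mathcal K$

Throughout this section, $\mathcal K$ is an arbitrary regular cone. For $\alpha\in\operatorname{Ext}(\mathcal K^*)$, we delete $\alpha$ from the description of $\mathcal K$ by the extreme rays of $\mathcal K^*$ and obtain

$$\mathcal K_\alpha:=\{u:\ \langle\beta,u\rangle\ge0\ \text{ for all }\beta\in\operatorname{Ext}(\mathcal K^*)\setminus\mathbb R_+\alpha\}.$$

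Thus $\mathcal K=\{u\in\mathcal K_\alpha:\langle\alpha,u\rangle\ge0\}$.

**Proposition 1** *Let $\alpha\in\operatorname{Ext}(\mathcal K^*)$. A vector $u$ satisfies $v+\langle\alpha,v\rangle u\in\mathcal K$ for all $v\in\mathcal K$ if and only if $u\in\mathcal K_\alpha$ and $\langle\alpha,u\rangle\ge-1$. Consequently, $(\mathbf{A.1}(\alpha))$ holds if and only if $\mu$ is nonnegative on $\mathcal K_\alpha\cap\operatorname{Ker}(A)$.*

*Proof* Passing to adjoints, the condition on $u$ says that

$$\beta+\langle\beta,u\rangle\alpha\in\mathcal K^*\tag{1}$$

for every $\beta\in\operatorname{Ext}(\mathcal K^*)$. For $\beta\in\mathbb R_+\alpha$, this means $\langle\alpha,u\rangle\ge-1$. For any other $\beta$, (1) holds when $\langle\beta,u\rangle\ge0$. It fails when $\langle\beta,u\rangle<0$, since otherwise $\beta$ would be the sum of a vector of $\mathcal K^*$ and a positive multiple of $\alpha$, contradicting extremality. The last assertion follows because every $u\in\mathcal K_\alpha$ has a positive multiple with $\langle\alpha,u\rangle\ge-1$. □

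As a first consequence, [11, Corollary 3] extends to any number of second-order cones.

**Corollary 1** *If $\mathcal K$ has no facet, then $C_s=C$. This applies to every regular cone defined by finitely many second-order cone constraints.*

*Proof* Suppose that some $u\in\mathcal K_\alpha$ has $\langle\alpha,u\rangle<0$. A segment from an interior point of $\mathcal K$ to $u$ crosses $\alpha^\perp$ at an interior point of $\mathcal K_\alpha$. Then $\mathcal K\cap\alpha^\perp=\mathcal K_\alpha\cap\alpha^\perp$ is a facet. So if there are no facets, $\mathcal K_\alpha=\mathcal K$ for all $\alpha$. For every valid $(\mu;\mu_0)$, the vector $\mu$ is nonnegative on $\mathcal K\cap\operatorname{Ker}(A)$, because $\mathcal S\neq\emptyset$ and $\mathcal S+(\mathcal K\cap\operatorname{Ker}(A))\subseteq\mathcal S$. Proposition 1 now gives $C_s=C$.

If a finite intersection of cones $M^{-1}(\mathcal L^j)$ had a facet, the facet would be covered by their boundaries. One of these closed sets would then contain a convex set of dimension $n-1$. However, a convex subset of $\partial\mathcal L^j$ lies on a ray, so a convex subset of $M^{-1}(\partial\mathcal L^j)$ has dimension at most $n-j+1\le n-2$. □

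When $\alpha$ does define a facet, $\mathcal K_\alpha$ can be much larger than the cone obtained by dropping $\langle\alpha,v\rangle\ge0$ from a given description of $\mathcal K$. Tangent hyperplanes of the other constraints that do not touch $\mathcal K$ disappear as well. The next lemma makes this precise, and we will use it to exclude inequalities from $C_s$.

**Lemma 1** *Let $\mathcal K=\{v\in\mathcal K_0\cap\mathcal G:\langle\alpha,v\rangle\ge0\}$ be regular, where $\alpha\neq0$ and $\mathcal K_0,\mathcal G$ are closed convex cones with a common interior point in $\alpha^\perp$. Let $\Gamma\subseteq\mathcal K_0^*\setminus\{0\}$. Suppose that every $v\in\partial\mathcal K_0\cap\operatorname{int}(\mathcal G)$ with $\langle\alpha,v\rangle>0$ is orthogonal to some member of $\Gamma$. Define*

$$\mathcal K':=\{u\in\mathcal G:\ \langle\beta,u\rangle\ge0\ \text{ for all }\beta\in\Gamma\}.$$

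*Then $\langle\mu,u\rangle\ge0$ for all $(\mu;\mu_0)\in C_s$ and all $u\in\mathcal K'\cap\operatorname{Ker}(A)$.*

*Proof* The common interior point shows that $\mathcal K\cap\alpha^\perp$ is a facet, so $\alpha\in\operatorname{Ext}(\mathcal K^*)$. We claim that

$$\mathcal K=\{v\in\mathcal K':\ \langle\alpha,v\rangle\ge0\}.\tag{2}$$

The inclusion "$\subseteq$" is clear. Suppose that $v$ belongs to the right hand side but not to $\mathcal K_0$, and take $v^0\in\operatorname{int}(\mathcal K)$. Some point $v'$ strictly between $v^0$ and $v$ lies on $\partial\mathcal K_0$. It satisfies $v'\in\operatorname{int}(\mathcal G)$ and $\langle\alpha,v'\rangle>0$, so $\langle\beta,v'\rangle=0$ for some $\beta\in\Gamma$. Since $\langle\beta,v^0\rangle>0$, we get $\langle\beta,v\rangle<0$, contradicting $v\in\mathcal K'$. This proves (2).

Now let $u\in\mathcal K'\cap\operatorname{Ker}(A)$, scaled so that $\langle\alpha,u\rangle\ge-1$. For $v\in\mathcal K$, the vector $v+\langle\alpha,v\rangle u$ lies in $\mathcal K'$, and its inner product with $\alpha$ is $\langle\alpha,v\rangle(1+\langle\alpha,u\rangle)\ge0$. By (2), it lies in $\mathcal K$. Hence $(\mathbf{A.1}(\alpha))$ gives $\langle\mu,u\rangle\ge0$. □

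In the other direction, we identify inequalities that no admissible class can omit.

**Lemma 2** *Let $Av=\langle a,v\rangle$ and $\mathcal B=\{-1,1\}$. Suppose that a valid inequality $(\mu;\mu_0)$ with $\mu\neq0$ holds with equality at points $v^+,v^-\in\mathcal K$ with $Av^\pm=\pm1$. Suppose also that $v^++v^-\in\operatorname{int}(\mathcal K)$, and that $\mathcal K$ has exactly one supporting hyperplane at $v^+$. Then $(\mu;\mu_0)$ is $\mathcal K$-minimal and belongs to every admissible class.*

*Proof* Put $\bar v:=(v^++v^-)/2$. If $(\mu-\delta;\mu_0)$ is valid and $\delta\in\mathcal K^*$, then $\langle\delta,\bar v\rangle\le0$, and so $\delta=0$. This proves minimality.

If $\alpha$ and $u$ are as in $(\mathbf{A.1}(\alpha))$, then both points $v^\pm+\langle\alpha,v^\pm\rangle u$ lie in $\mathcal S$. Validity gives $\langle\alpha,\bar v\rangle\langle\mu,u\rangle\ge0$, and $\langle\alpha,\bar v\rangle>0$. Hence $(\mu;\mu_0)\in C_s$.

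Next, consider any valid $(\rho;\rho_0)$ that holds with equality at $v^+$ and $v^-$. Let $\beta\in\mathcal K^*\setminus\{0\}$ be the normal of $\mathcal K$ at $v^+$. The point $v^+$ minimizes $\rho$ over $\{v\in\mathcal K:Av=1\}$, and this set contains the interior point $2v^++v^-$ of $\mathcal K$. Conic duality therefore gives $\rho=\kappa\beta+\rho_0a$ with $\kappa\ge0$. Equality at $v^-$ yields $2\rho_0=\kappa\langle\beta,v^-\rangle$. Thus all such inequalities lie on a single ray, which must be the ray through $(\mu;\mu_0)$.

Finally, let $\mathcal C$ be a sufficient closed cone. For small $\varepsilon>0$, the point $\bar v-\varepsilon\mu$ lies in $\mathcal K$ and violates $(\mu;\mu_0)$. It must therefore violate a member of $\mathcal C$ of unit norm. Let $(\rho;\rho_0)\in\mathcal C$ be a limit point of these members as $\varepsilon\to0$. It is nonzero and valid, and $\langle\rho,\bar v\rangle\le\rho_0$. So it holds with equality at $v^+$ and $v^-$, and it is a positive multiple of $(\mu;\mu_0)$. □

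## 4 Complexity of $\mathcal K$-sublinear Inequalities for Polyhedral Cones

We begin with upper bounds. A cone with few generators may have exponentially many facets, and each facet contributes a condition to Definition 2. Nevertheless, for a given inequality at most $n$ of these conditions need to be tested.

**Proposition 2** *Let $\mathcal K$ be polyhedral, and let $\mathcal B$ be finite and explicitly listed.*

(a) *If $\mathcal K$ is given by linear inequalities or by generators, then $\mathcal K$-sublinearity can be decided in polynomial time.*

(b) *If $\mathcal K$ is given by a linear formulation, then deciding $\mathcal K$-sublinearity is in NP, and $\mathcal K$-minimality can be decided in polynomial time.*

*Proof* Validity is checked by one linear program for each $b\in\mathcal B$, so let $(\mu;\mu_0)$ be valid. By linear programming duality and Carathéodory's theorem, there is a representation

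$$\mu=A^*\lambda+\beta_1+\dots+\beta_l,\qquad \beta_j\in\operatorname{Ext}(\mathcal K^*),\quad 0\le l\le n.\tag{3}$$

By Proposition 1 and Farkas' lemma, $(\mathbf{A.1}(\alpha))$ holds if and only if some representation (3) avoids the ray of $\alpha$. Once one representation is known, it therefore suffices to test $\alpha=\beta_1,\dots,\beta_l$.

(a) If $\mathcal K$ is given by inequalities, removing the redundant ones lists the extreme rays of $\mathcal K^*$, and each test is a linear program.

Now let $\mathcal K=\operatorname{cone}\{g_1,\dots,g_N\}$. Then $\mathcal K^*$ is given by inequalities, so a representation (3) can be found in polynomial time [19, Section 14.1]. A vector $\beta\in\operatorname{Ext}(\mathcal K^*)$ is off the ray of $\alpha$ exactly when $\langle\beta,g_i\rangle=0<\langle\alpha,g_i\rangle$ for some $i$. Hence $(\mathbf{A.1}(\alpha))$ is equivalent to

$$\mu\in\operatorname{Im}(A^*)+\sum_{i:\ \langle\alpha,g_i\rangle>0}(\mathcal K^*\cap g_i^\perp),$$

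which is a linear feasibility problem of polynomial size.

(b) A certificate of sublinearity consists of one representation (3) and, for each of its rays, another representation avoiding that ray. For each vector $\beta$ used, it also lists $n-1$ linearly independent points of $\mathcal K\cap\beta^\perp$, which prove extremality. Membership in $\mathcal K$ and in $\mathcal K^*$ is checked by linear programming. The generators of $\mathcal K$ and $\mathcal K^*$ can be chosen with polynomial encoding length [19, Chapter 10], and hence so can the certificate.

By duality, $\mathcal K^*$ and $C$ have linear formulations that are computable in polynomial time. The same is then true of $\Delta:=\{\delta\in\mathcal K^*:(\mu-\delta;\mu_0)\in C\}$. For $\mu\ne0$, minimality means $\Delta=\{0\}$, and this is decided by $2n$ linear programs. □

Part (a) covers the cone over a cube as well as the cone over a cross-polytope. The next example shows what happens when constraints of both kinds are present.

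*Example 1* Let $\mathcal K$ consist of the points $v=(x_1,x_2,y,t,z)$ with $z\ge0$ and

$$|x_1|+|x_2|+|y|\le\tfrac52t,\qquad \max\{|x_1|,|x_2|,|y|\}\le t-z,\qquad |x_1-x_2|\le\tfrac54t-z .$$

Let $Av=y$ and $\mathcal B=\{-1,1\}$. By the first constraint, $\frac52t-p^Tx\ge1$ is valid for every $p\in[-1,1]^2$. For $p=(1,1)$, Lemma 2 applies with $v^\pm=(1,1,\pm1,\frac65,\frac1{10})$, so this inequality is $\mathcal K$-sublinear.

For $p=(1,-1)$, take $\langle\alpha,v\rangle=z$ and $u=(\frac12,-\frac12,0,0,-1)$. The identity $|x_1|+|x_2|=\max\{|x_1+x_2|,|x_1-x_2|\}$ shows that $v+zu\in\mathcal K$ for all $v\in\mathcal K$. Since $\langle\mu,u\rangle=-1$, this inequality is not $\mathcal K$-sublinear. Thus sublinearity detects which sign vectors $p$ satisfy $p_1=p_2$. ◊

We now generalize the example. Given $a_1,\dots,a_k\in\{-1,0,1\}^d$, let

$$T:=\{p\in\{-1,1\}^d:\ a_i^Tp\ge-1,\ i=1,\dots,k\}.\tag{4}$$

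Put $\gamma:=d+\frac12$. Write $w=(x,y)\in\mathbb R^d\times\mathbb R$ and $v=(w,t,z)\in\mathbb R^{d+3}$, and define

$$\mathcal K:=\Big\{v:\ \|w\|_1\le\gamma t,\quad \|w\|_\infty\le t-z,\quad a_i^Tx+\tfrac54t\ge z\ \ (i=1,\dots,k),\quad z\ge0\Big\}.\tag{5}$$

This cone is pointed and has $(0,1,\frac12)$ in its interior, so it is regular. It has a linear formulation of size $O(d+k)$.

**Theorem 2** *Let $T$ and $\mathcal K$ be given by (4) and (5). Let $Av=y$ and $\mathcal B=\{-1,1\}$, and let $\mathcal C$ be admissible. The inequality*

$$\gamma t-p^Tx\ge1\tag{6}$$

*is valid for every $p\in[-1,1]^d$. For $p\in\mathbb R^d$, it belongs to $\mathcal C$ if and only if $p\in\operatorname{conv}(T)$.*

*Proof* For $p\in[-1,1]^d$ and $v\in\mathcal S$, we have $\gamma t-p^Tx\ge\gamma t-\|x\|_1\ge|y|=1$.

Let $p\in T$. Put $\tau:=(d+1)/\gamma>1$, choose $0<\zeta<\tau-1$, and set $v^\pm:=(p,\pm1,\tau,\zeta)$. Both points satisfy (6) and the $\ell_1$-constraint with equality, and they satisfy all other constraints of (5) strictly. No coordinate of $(p,1)$ vanishes, so $\mathcal K$ coincides with a half-space near $v^+$. The midpoint of $v^+$ and $v^-$ satisfies every constraint strictly. By Lemma 2, (6) belongs to $\mathcal C$. Convexity of $\mathcal C$ extends this to all $p\in\operatorname{conv}(T)$.

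For the converse, we apply Lemma 1. Let $\langle\alpha,v\rangle=z$, let $\mathcal K_0$ be defined by the $\ell_1$-constraint, and let $\mathcal G$ be defined by the remaining constraints other than $z\ge0$. The point $(0,1,0)$ is interior to $\mathcal K_0$ and $\mathcal G$. Let $\Gamma$ consist of the linear forms $\gamma t-\sigma^Tw$ with $\sigma\in T\times\{-1,1\}$.

Consider $v\in\partial\mathcal K_0\cap\mathcal G$ with $z>0$. Then $t>0$, and we scale so that $t=1$. Choose $\sigma=(\sigma',\sigma_{d+1})\in\{-1,1\}^{d+1}$ with $\sigma^Tw=\|w\|_1=\gamma$. Since $\|w\|_\infty\le1$, we have $\|\sigma-w\|_1=d+1-\gamma=\frac12$. Hence

$$a_i^T\sigma'\ \ge\ a_i^Tx-\tfrac12\ \ge\ -\tfrac74\qquad\text{for all } i.$$

The left hand side is an integer, so $\sigma'\in T$. Thus $v$ is orthogonal to a member of $\Gamma$, and Lemma 1 applies.

Now let $p\notin\operatorname{conv}(T)$. Choose an affine function $x\mapsto c_0+c^Tx$ that is nonnegative on $T$ and negative at $p$. Let $u$ have coordinates

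$$x=-c,\qquad y=0,\qquad t=c_0/\gamma,\qquad z=-M .$$

Then $Au=0$, and $u\in\mathcal G$ for large $M$. Each member of $\Gamma$ takes a value $c_0+c^T\sigma'\ge0$ at $u$. The left hand side of (6) takes the value $c_0+c^Tp<0$. By Lemma 1, (6) is not in $C_s$, and hence not in $\mathcal C$. □

**Corollary 2** *Consider cones of the form (5), with $Av=y$ and $\mathcal B=\{-1,1\}$.*

(a) *Deciding whether a valid inequality is $\mathcal K$-sublinear is NP-complete, whereas $\mathcal K$-minimality can be decided in polynomial time.*

(b) *For every $h\ge3$, there is such a cone with $d=\binom h2$ and $k=4\binom h3$ for which every admissible class needs linear formulations of size $2^{\Omega(h)}$ and semidefinite formulations of size $2^{\Omega(h^{2/13})}$.*

*Proof* (a) Given an instance of Theorem 1(c), let the $a_i$ be the incidence vectors of the subsets together with their negatives. Then $T$ is the set of solutions, and $T=-T$. So $T\neq\emptyset$ if and only if $0\in\operatorname{conv}(T)$. By Theorem 2, this holds if and only if the valid inequality $\gamma t\ge1$ is $\mathcal K$-sublinear. The remaining assertions follow from Proposition 2(b).

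(b) A sign vector $(p_{ij})_{i<j}$ is a vertex of $\mathrm{CUT}_h$ if and only if $p_{ij}p_{il}p_{jl}=1$ for all $i<j<l$. Each such equation is equivalent to the four inequalities $\epsilon_1p_{ij}+\epsilon_2p_{il}+\epsilon_3p_{jl}\ge-1$ with $\epsilon\in\{-1,1\}^3$ and $\epsilon_1\epsilon_2\epsilon_3=1$. For this choice of (4), Theorem 2 identifies $\mathrm{CUT}_h$ with an affine section of every admissible class. Now apply Theorem 1(a). □

*Remark 2* The cones in part (b) depend only on $h$. By Theorem 1(a), recognition is NP-complete for this fixed sequence of cones as well, with the inequality as the only input. For cones given by generators, we leave open whether the algorithm of Proposition 2(a) can be replaced by a linear formulation of $C_s$ of polynomial size. ◊

## 5 Universality of $\mathcal K$-sublinear Inequalities for Intersections of Second-Order Cones

By Corollary 1, sublinearity is no restriction when $\mathcal K$ is defined by second-order cone constraints alone. We now show that after one linear inequality is added, it can encode any bounded quadratic system.

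Let $R>0$, and let $f_1,\dots,f_k$ be polynomials of degree at most two on $\mathbb R^d$. Assume that $\|p\|^2\le R$ whenever all $f_i(p)\ge0$. We consider the possibly empty set

$$T:=\{p\in\mathbb R^d:\ \|p\|^2=R,\ \ f_i(p)\ge0,\ i=1,\dots,k\}.\tag{7}$$

**Theorem 3** *For $T$ as in (7), there is a regular cone $\mathcal K\subset\mathbb R^{d+5}$, with coordinates $v=(x,r,y,s,t,z)$ and $x\in\mathbb R^d$, that has the following property for $Av=y$ and $\mathcal B=\{-1,1\}$. The inequality*

$$s-2p^Tx+(R+1)t\ge2\tag{8}$$

*is valid whenever $\|p\|^2\le R$. For every admissible class $\mathcal C$ and every $p\in\mathbb R^d$, it belongs to $\mathcal C$ if and only if $p\in\operatorname{conv}(T)$.*

*The cone can be chosen so that it is defined by*

(i) *$k+6$ second-order cone constraints and one linear inequality; or,*

(ii) *if all $f_i$ are affine, one second-order cone constraint and $k+6$ linear inequalities.*

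*For rational data, either choice is computable in polynomial time.*

*Proof* We first thicken $T$ to a set with strictly feasible points. Write $w=(x,r,y)\in\mathbb R^{d+2}$. Let $q_1,\dots,q_{k+5}$ be the polynomials

$$r,\qquad R+2-\|w\|^2,\qquad r+\eta g\quad\text{for } g\in\{f_1(x),\dots,f_k(x),\ 1-y,\ 1+y,\ \|w\|^2-R-1\}.$$

Here $\eta>0$ is chosen so small that all $q_i$ are positive at $\omega^0:=(0,\frac12,0)$. The set $W:=\{w:q_i(w)\ge0\text{ for all }i\}$ is compact, and $r\ge0$ on it. A point of $W$ with $r=0$ satisfies $\|x\|^2\le R$, $y^2\le1$ and $\|x\|^2+y^2\ge R+1$. It follows that

$$W\cap\{r=0\}=T\times\{0\}\times\{-1,1\}.\tag{9}$$

Moreover, direct substitution gives

$$q_i(p,\theta,\pm1)>0\qquad\text{for all } i,\ \ p\in T,\ \ 0<\theta<1.\tag{10}$$

We next define the cone. Write

$$q_i(w)=\kappa_i\|w\|^2+b_i^Tw+e_i-w^TP_iw$$

with $P_i$ positive semidefinite, and put $\ell_i(v):=\kappa_is+b_i^Tw+e_it-z$. Let

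$$\begin{aligned}
\mathcal K_0&:=\{v:\ \|w\|^2\le st,\ \ s\ge0,\ \ t\ge0\},\\
\mathcal G&:=\{v:\ w^TP_iw\le t\,\ell_i(v),\ \ \ell_i(v)\ge0,\ \ t\ge0,\ \ i=1,\dots,k+5\},\\
\mathcal K&:=\{v\in\mathcal K_0\cap\mathcal G:\ z\ge0\}.
\end{aligned}$$

For (i), take every $\kappa_i$ so large that $P_i$ is positive definite. The map $v\mapsto(w,t,\ell_i(v))$ is surjective, so each index $i$ contributes one second-order cone constraint in rotated form, as does $\mathcal K_0$. For (ii), the quadratic part of each $q_i$ is a multiple of $\|w\|^2$, and we take $P_i=0$. Since $t\ge0$ on $\mathcal K_0$, index $i$ then contributes only the inequality $\ell_i(v)\ge0$. In both cases, the $P_i$ and $\ell_i$ are computable in polynomial time. The rest of the proof covers both choices.

The construction is designed so that

$$t\,\ell_i(v)-w^TP_iw=q_i(\omega)-\zeta\qquad\text{at } v=(w,s,t,z)=(\omega,\|\omega\|^2,1,\zeta).\tag{11}$$

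In particular, $(\omega^0,\|\omega^0\|^2+\varepsilon,1,0)$ is interior to $\mathcal K_0$ and $\mathcal G$ for small $\varepsilon>0$. Raising $z$ slightly gives an interior point of $\mathcal K$ with $y=0$. The constraints $v\in\mathcal K_0$ and $z\ge0$ make $\mathcal K$ pointed. Hence $\mathcal K$ is regular and $\mathcal S\neq\emptyset$.

For $\omega\in\mathbb R^{d+2}$, define the linear form

$$\beta_\omega(v):=s-2\omega^Tw+\|\omega\|^2t .$$

It is nonnegative on $\mathcal K_0$, because $s+\|\omega\|^2t\ge2\|\omega\|\sqrt{st}\ge2\omega^Tw$ there. Applying this with $\omega=(p,\theta,1)$ when $y=1$, and with $\omega=(p,\theta,-1)$ when $y=-1$, shows that

$$s-2p^Tx-2\theta r+(\|p\|^2+\theta^2+1)\,t\ \ge\ 2\tag{12}$$

is valid for all $p$ and $\theta$. Taking $\theta=0$ and using $t\ge0$, we see that (8) is valid when $\|p\|^2\le R$.

*Claim 1* If $p\in\operatorname{conv}(T)$, then (8) belongs to $\mathcal C$.

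*Proof of Claim 1* By convexity, we may assume $p\in T$. Fix $0<\theta<1$ and put $\omega^\pm:=(p,\theta,\pm1)$. By (10), we can choose $\zeta>0$ smaller than all of the numbers $q_i(\omega^\pm)$. Set

$$v^\pm:=(\omega^\pm,\ R+\theta^2+1,\ 1,\ \zeta).$$

These points lie on $\partial\mathcal K_0$ and, by (11), in $\operatorname{int}(\mathcal G)$. Both satisfy (12) with equality. Near $v^+$, the cone $\mathcal K$ is the epigraph $s\ge\|w\|^2/t$ of a differentiable function, so its supporting hyperplane at $v^+$ is unique. At the midpoint of $v^+$ and $v^-$ we have $\|w\|^2=R+\theta^2<st$, so the midpoint is interior to $\mathcal K$. By Lemma 2, (12) belongs to $\mathcal C$. Since $\mathcal C$ is closed, letting $\theta\to0$ proves the claim. □

*Claim 2* If $p\notin\operatorname{conv}(T)$, then (8) is not $\mathcal K$-sublinear.

*Proof of Claim 2* We apply Lemma 1 with $\langle\alpha,v\rangle=z$ and $\Gamma:=\{\beta_\omega:\omega\in W\}$. A point $v\in\partial\mathcal K_0\cap\operatorname{int}(\mathcal G)$ with $z>0$ has $t>0$. It is therefore a positive multiple of some $(\omega,\|\omega\|^2,1,\zeta)$ with $\zeta>0$. Then $\beta_\omega(v)=0$, and (11) gives $\omega\in W$. So the hypotheses of Lemma 1 hold.

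Let $W'$ be the projection of $W$ onto the coordinates $(x,r)$. The set $\operatorname{conv}(W')$ is compact. Since $r\ge0$ on $W'$, (9) implies

$$\operatorname{conv}(W')\cap\{r=0\}=\operatorname{conv}(T)\times\{0\}.$$

Hence $(p,0)\notin\operatorname{conv}(W')$. Choose an affine function $c_0+c^Tx+c_1r$ that is nonnegative on $W'$ and negative at $(p,0)$. Then choose $\varepsilon>0$ with $c_0+c^Tp+(R+1)\varepsilon<0$. Let $u$ have coordinates

$$x=-c/2,\quad r=-c_1/2,\quad y=0,\quad s=c_0,\quad t=\varepsilon,\quad z=-M .$$

Clearly $Au=0$. As $M\to\infty$, each $\ell_i(u)$ tends to infinity while $t=\varepsilon$ stays positive, so $u\in\mathcal G$ for large $M$. For $\omega=(\bar x,\bar r,\bar y)\in W$, we have

$$\beta_\omega(u)=c_0+c^T\bar x+c_1\bar r+\varepsilon\|\omega\|^2\ge0 .$$

On the other hand, the left hand side of (8) equals $c_0+c^Tp+(R+1)\varepsilon<0$ at $u$. Lemma 1 proves the claim. □

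Since $\mathcal C\subseteq C_s$, the two claims complete the proof of the theorem. □

Up to projection, neither the sphere nor the degree bound in (7) is a restriction.

**Corollary 3** *Let $Q$ be a compact convex semialgebraic set. There is a regular cone $\mathcal K$, defined by second-order cone constraints and one linear inequality, such that for $Av=y$ and $\mathcal B=\{-1,1\}$ the set $Q$ is a linear image of an affine section of every admissible class, and in particular of $C_s$.*

*Proof* Since $Q$ is closed, it is a finite union of sets $\{\xi:g_{jl}(\xi)\ge0\text{ for all }l\}$, each defined by finitely many polynomials [3, Theorem 2.7.2]. Thus $Q$ is the projection of the bounded set defined by

$$\lambda_j^2=\lambda_j,\qquad \sum_j\lambda_j=1,\qquad \lambda_jg_{jl}(\xi)\ge0\qquad\text{for all }j,l.$$

Introduce a variable for each monomial in $(\xi,\lambda)$ up to the largest degree that occurs. Link it by a quadratic equation to a monomial of degree one less. This gives a system of degree at most two whose solution set is bounded and projects onto $Q$.

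Let $R$ exceed the squared norm of every solution. Add one more variable, denote the vector of all variables by $p$, and add the constraint $\|p\|^2\le R$. The resulting set $T$ in (7) projects onto $Q$. Since $Q$ is convex, so does $\operatorname{conv}(T)$. Now apply Theorem 3(i). □

We close with the resulting lower bounds.

**Corollary 4** *Let $Av=y$ and $\mathcal B=\{-1,1\}$.*

(a) *There is a regular cone $\mathcal K\subset\mathbb R^{20}$, defined by second-order cone constraints and one linear inequality, for which no admissible class has a semidefinite formulation.*

(b) *For cones defined by second-order cone constraints and one linear inequality, deciding whether a valid inequality is $\mathcal K$-sublinear is $\exists\mathbb R$-hard.*

(c) *For cones defined by one second-order cone constraint and linear inequalities, the same problem is NP-hard. For every $h\ge3$, there is such a cone of dimension $O(h^2)$ with $O(h^3)$ linear inequalities for which every admissible class needs semidefinite formulations of size $2^{\Omega(h^{2/13})}$.*

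*Proof* (a) Identify the symmetric $5\times5$ matrices, under the Frobenius norm, isometrically with $\mathbb R^{15}$. Let the $f_i$ express that $Y$ is entrywise nonnegative, has trace one, and has vanishing $2\times2$ minors. The solutions are the matrices $\xi\xi^T$ with $\xi\in\mathbb R^5_+$ and $\|\xi\|=1$. They all have norm one, so they form a set $T$ as in (7) with $R=1$ and $d=15$. The dual cone of $\operatorname{conv}(T)$ is the copositive cone. By Theorem 1(b), $\operatorname{conv}(T)$ has no semidefinite formulation. By Theorem 3(i), it is affinely equivalent to a section of every admissible class.

(b) Let $g_j(\xi)$ be the polynomials in an instance of Theorem 1(d). Let $\tilde g_j(\xi,\xi_0)$ be the quadratic form with $\tilde g_j(\xi,1)=g_j(\xi)$. With one more scalar variable $\xi'$, consider the system

$$\tilde g_j(\xi,\xi_0)=0\ \text{ for all } j,\qquad \xi_0^2=1,\qquad \|\xi\|^2+\xi_0^2+(\xi')^2=2 .$$

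Its solution set $T$ has the form (7) with $R=2$, and $T=-T$. It is nonempty exactly when the $g_j$ have a common zero in the unit ball. By Theorem 3(i) with $p=0$, this happens exactly when the valid inequality $s+3t\ge2$ is $\mathcal K$-sublinear.

(c) Every set (4) has the form (7) with $R=d$ and the affine polynomials $1\pm p_j$ and $1+a_i^Tp$. Apply Theorem 3(ii) to the two families of sets used in the proof of Corollary 2. □

*Remark 3* The lower bounds concern constraints that are placed in $\mathcal K$ by intersection. If slack variables are used instead, then $\mathcal K$ is a product of half-lines and second-order cones of dimension at least three. Only the half-lines give facets, and Proposition 1 reduces the sublinearity of a valid inequality to one conic program for each half-line. The difficulty therefore arises when the conic description is tightened in order to obtain a finer notion of dominance. ◊
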